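# A Sharp Uniqueness Criterion and Iterative Methods for Disconjugate Obstacle Problems with Sign-Consistent Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider obstacle problems for a smooth disconjugate ordinary differential operator of order $k+r$, with $k\ge1$ boundary conditions at one endpoint and $r\ge1$ at the other. The conditions are assumed nonsingular and sign-consistent. We prove that uniqueness holds for every obstacle if and only if $|k-r|\le1$. In that case uniqueness extends to pointwise contractive implicit obstacles and to Lipschitz nonlinear terms whose slopes stay below the principal eigenvalue, and a solution exists under a compatibility condition at the endpoints. If $|k-r|\ge2$, some $C^\infty$ obstacle admits two solutions, although every problem with finitely many constraint points is uniquely solvable. For $|k-r|\le1$ and constraints on an interior interval, we also give convergent numerical schemes.

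**Keywords:** Quasi-variational inequalities, odd-order obstacle problems, total positivity, Green's functions, Wiener-Hopf equations.

## 1 INTRODUCTION

The theory of Lions and Stampacchia [2] settles the obstacle problem for coercive operators. A principal motivation for general variational inequalities has been to reach odd-order and nonsymmetric problems as well [3]. Al-Shemas [1] analyzes projection and Wiener-Hopf schemes for strongly monotone Lipschitz operators, and cites as an application the third-order implicit obstacle problem
$$
\begin{gathered}
-u'''\ge f,\quad u\ge M(x,u),\quad (-u'''-f)(u-M(x,u))=0,\\
u(0)=u'(0)=u'(1)=0 .
\end{gathered}\tag{1}
$$
Those convergence theorems do not apply directly to (1), since the operator is unbounded and $-\int_0^1u'''u=-u(1)u''(1)$ has no sign. Related third-order systems have been studied numerically [4], but we know of no result that decides which problems of this kind are well posed.

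This paper answers the question, in every order, for disconjugate operators with sign-consistent separated boundary conditions. Uniqueness holds for all obstacles exactly when the numbers of conditions at the two ends differ by at most one (Theorems 4.1 and 4.2). The well-posed class includes operators that no positive weight makes monotone. We also obtain a complete classification for $\pm u^{(n)}$ with prescribed derivatives at both ends, and existence and uniqueness for (1) under endpoint conditions on the obstacle. Section 5 proves the convergence of two numerical schemes.

Total positivity of the Green's functions used here goes back to Gantmacher and Krein [5] and Karlin [6]; see also [7]. It gives unique solvability for finitely many constraint points, through the $P$-matrix theorem [8]. Choudhury [9] develops this connection for matrices. These results hold for all $k,r$, so they cannot decide the continuous problem. The additional ingredient is a bound on multipoint Green's functions that is uniform over all finite sets of nodes. For self-adjoint operators of even order, interpolation on arbitrary sets was treated by energy minimization in [10, 11]. Non-uniqueness is known for initial value problems of impact type [12] and of fractional index [13]. Our counterexample borrows from that setting the idea of accumulating contacts.

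## 2 PRELIMINARIES AND FORMULATION

Let $k,r\ge1$, $n=k+r$ and $m=\lfloor n/2\rfloor$. Given positive $\rho_1,\dots,\rho_{n-1}\in C^\infty[0,1]$, put
$$
L_0u=u,\qquad L_ju=\rho_j(L_{j-1}u)',\qquad Tu=(-1)^r(L_{n-1}u)',\tag{2}
$$
and $\mathbf u=(L_0u,\dots,L_{n-1}u)^{\top}$. By Pólya's factorization, every smooth disconjugate operator has this form, up to sign and multiplication of the unknown and the equation by positive functions.

Let $\mathcal W$ consist of the $u\in W^{n-1,\infty}(0,1)$ with $u^{(n-1)}$ of bounded variation. For such $u$, $Tu$ is a finite measure on $(0,1)$. We write $\|\mu\|$ for total variation and regard integrable functions as measures. Let $\mathcal D$ be the subspace of $\mathcal W$ defined by
$$
\mathbf u(0)\in\operatorname{ran}E,\qquad F\mathbf u(1)=0,\tag{3}
$$
where $E$ is $n\times r$, $F$ is $r\times n$, and both have rank $r$. Thus there are $k$ conditions at $0$ and $r$ at $1$. We call them **balanced** if $|k-r|\le1$. Unless stated otherwise, we assume:

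**(H)** All $r\times r$ minors $E_B$, $F_J$ are nonnegative (sign-consistency), and $T$ is injective on $\mathcal D$.

Here $B,J$ are $r$-subsets of $\{0,\dots,n-1\}$. For sets of equal size, $J\le B$ means termwise inequality of their increasing enumerations.

The Green's function $G$ is continuous on $[0,1]^2$. The operator $G\mu=\int G(\cdot,y)\,d\mu(y)$ inverts $T$, and $\|G\mu\|_{W^{n-1,\infty}}\le C\|\mu\|$. By Lemma 2.3 below, $G\ge0$ and $G(x,x)>0$ on $(0,1)$. Hence $G$ has a positive spectral radius $1/\Lambda$. By the Krein-Rutman theorem, $\Lambda$ is an eigenvalue of $T$ with a nonnegative eigenfunction.

Let $A(u)=A(\cdot,u(\cdot))$, where $A$ is a Carathéodory function, $A(\cdot,0)\in L^1$, and
$$
-\beta\le\frac{A(x,s)-A(x,t)}{s-t}\le\gamma\quad(s\neq t),\qquad 0\le\gamma<\Lambda .\tag{4}
$$
Let $\Omega\subset[0,1]$ be closed. Let $M:\Omega\times\mathbb R\to\mathbb R$ be continuous and $\nu$-Lipschitz in its second variable, with $\nu<1$. We consider the problem of finding $u\in\mathcal D$ such that
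$$
\begin{gathered}
\lambda:=Tu-A(u)\ge0,\qquad u\ge M(x,u)\ \text{ on }\Omega,\\
\lambda\ \text{ is carried by }\ \{x\in\Omega:u(x)=M(x,u(x))\}.
\end{gathered}\tag{5}
$$

### SPECIAL CASES

I. The conditions $L_iu(0)=0$ for $i\notin B$ and $L_ju(1)=0$ for $j\in J$ are sign-consistent. By Lemma 2.1 they satisfy (H) exactly when $J\le B$, which is Pólya's condition.

II. Taking $\rho_j=1$, $k=2$, $r=1$, $B=\{2\}$ and $J=\{1\}$ gives (1).

III. The fixed string ($k=r=1$) and the clamped beam ($k=r=2$) are the classical coercive cases.

We now collect the facts on total positivity that will be needed. Let $\Phi(x,y)$ be the transfer matrix of $Tu=0$, so that $\mathbf u(x)=\Phi(x,y)\mathbf u(y)$. Square brackets denote minors, with rows listed first.

**Lemma 2.1.** *For $x>y$, the minor $\Phi[P,Q]$ is positive if $P\le Q$ and zero otherwise.*

**Proof.** Its value at $x=y$ is $\delta_{PQ}$. Its derivative is $\sum\rho_{i+1}^{-1}\Phi[P_i,Q]$, where $P_i$ results from replacing an element $i\in P$, $i<n-1$, by $i+1\notin P$. Use downward induction on the sum of the elements of $P$. $\square$

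For finite $X,Y\subset(0,1)$, consider the solutions of $(L_{n-1}u)'=\sum_{y\in Y}b_y\delta_y$. Let $W$ be the matrix of the map
$$(\mathbf u(0),b)\mapsto(u|_X,\mathbf u(1)),$$
with points listed in increasing order. For $|X|=|Y|$ put
$$
\Delta_{B,J}(X,Y)=W[X\cup J,B\cup Y],\qquad \Delta=\sum_{B,J}E_BF_J\Delta_{B,J}.
$$
By the Cauchy-Binet formula, $\Delta(X,Y)$ is the determinant of $(\xi,b)\mapsto(u|_X,F\mathbf u(1))$, where $\mathbf u(0)=E\xi$. The next lemma is essentially classical [6].

**Lemma 2.2.** *All minors of $W$ are nonnegative. Moreover $\Delta_{B,J}(Z,Z)>0$ if $J\le B$ or $|Z|\ge r$. In particular, $\Delta(Z,Z)>0$ for every finite $Z\subset(0,1)$.*

**Proof.** Build $W$ from the identity matrix while moving from $0$ to $1$, with the last $n$ rows representing the current vector $\mathbf u$. Between points, multiply these rows by $\Phi$. At a point of $X$, duplicate the first of them. At a point of $Y$, append the column $(0,\dots,0,1)^\top$. Each operation preserves nonnegativity of all minors.

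Let $X=Y=Z$. During the construction, let $d(P)$ be the minor whose rows are the nodes already passed and $P$, and whose columns are $B$ and those nodes. Initially $d(B)=1$. If $d(Q)>0$ at the left end of a gap, then $d(P)>0$ at its right end for every $P\le Q$, by Lemma 2.1. At a node,
$$
d_{\rm after}(P'\cup\{n-1\})=d_{\rm before}(\{0\}\cup P'),\qquad P'\subset\{1,\dots,n-2\}.
$$
For $Q=\{q_1<\dots<q_r\}$ take $P'=\{\min(q_{l+1},k+l-1):1\le l<r\}$. Then
$$\{0\}\cup P'\le Q\le Q':=P'\cup\{n-1\},$$
so positivity passes from $Q$ to $Q'$ at the next node. After $i\le r$ nodes, the last $i$ elements have their largest possible values. The final gap therefore gives both criteria. By (H), some pair $J\le B$ has $E_BF_J>0$. $\square$

**Definition 2.1.** For finite $Z\subset(0,1)$, the *multipoint Green's function* $G_Z(\cdot,y)$ is the unique $u\in\mathcal D$ such that $u|_Z=0$ and $Tu-\delta_y$ is carried by $Z$. For $|Z|\ge r$, define $G_Z^0$ in the same way with the *free* conditions
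$$L_ju(0)=0\quad(r\le j<n),\qquad L_ju(1)=0\quad(k\le j<n).$$

Both are well defined by Lemma 2.2. We abbreviate $Z\cup\{x\}$ to $Zx$, and put $\sigma_Z(x)=(-1)^{\#\{z\in Z:\,z<x\}}$.

**Lemma 2.3.** *For $x,y\in(0,1)\setminus Z$,*
$$
G_Z(x,y)=\sigma_Z(x)\sigma_Z(y)\frac{\Delta(Zx,Zy)}{\Delta(Z,Z)}.\tag{6}
$$
*If $|Z|\ge r$, then $|G_Z|\le|G_Z^0|$.*

**Proof.** In the system with determinant $\Delta(Zx,Zy)$, the point $x$ labels row $1+\#\{z<x\}$ and $y$ labels column $r+1+\#\{z<y\}$. Since $b_y=(-1)^r$, Cramer's rule gives (6). It gives the corresponding formula for $G_Z^0$ as well.

For $|Z|\ge r$, (6) shows that $|G_Z(x,y)|$ is a convex combination of the ratios $\Delta_{B,J}(Zx,Zy)/\Delta_{B,J}(Z,Z)$. For columns $i<j<y$ outside $Q$, the three-term Plücker relation reads
$$
W[Px,Qiy]\,W[P,Qj]=W[Px,Qjy]\,W[P,Qi]+W[Px,Qij]\,W[P,Qy].
$$
The last product is nonnegative. Thus lowering an element of $B$ cannot decrease the ratio. By the transposed relation, neither can raising an element of $J$. The largest ratio therefore belongs to $B=\{0,\dots,r-1\}$, $J=\{k,\dots,n-1\}$, and equals $|G^0_Z(x,y)|$. $\square$

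The uniqueness in Definition 2.1 gives, for $z\notin Z$,
$$
G_{Zz}(x,y)=G_Z(x,y)-\frac{G_Z(x,z)G_Z(z,y)}{G_Z(z,z)},\tag{7}
$$
and
$$
v=G_Z(Tv)\qquad\text{if }v\in\mathcal D,\ v|_Z=0.\tag{8}
$$
By (6) and (7), $0\le G_Z(x,x)\le G(x,x)$.

Two further known results will be used for the counterexample.

**Lemma 2.4.** [14] *Let $\mathcal N$ be the cardinal B-spline of degree $n-1$ supported on $[0,n]$, and let $\Pi(t)=\sum_{l=1}^{n-1}\mathcal N(l)t^l$. The Euler-Frobenius polynomial $\Pi(t)/t$ has $n-2$ simple negative zeros, and its zero set is invariant under $t\mapsto1/t$. Hence $\Pi$ has exactly $m$ zeros in $(-1,0]$.*

**Lemma 2.5.** (Perron; see [15, Section 8.2]) *Suppose that the coefficients of*
$$y_{j+n}+a_{1,j}y_{j+n-1}+\dots+a_{n,j}y_j=0$$
*converge, that $a_{n,j}\ne0$ for all $j$, and that the limiting characteristic roots $t_1,\dots,t_n$ have distinct moduli. Then there is a basis of solutions with $y^{(i)}_{j+1}/y^{(i)}_j\to t_i$.*

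## 3 ITERATIVE METHODS

Let $\psi(x)$ be the fixed point of the contraction $M(x,\cdot)$. It depends continuously on $x\in\Omega$.

**Lemma 3.1.** *A function $u$ solves (5) if and only if, for some finite measure $\lambda\ge0$ on $\Omega\cap(0,1)$,*
$$
u=GA(u)+G\lambda,\qquad u\ge\psi\ \text{ on }\Omega,\qquad\int(u-\psi)\,d\lambda=0.\tag{9}
$$

**Proof.** The function $t-M(x,t)$ is strictly increasing in $t$, so it has the sign of $t-\psi(x)$. Also, $G$ inverts $T$. $\square$

For the algorithms we take $\Omega=[a,b]\subset(0,1)$, with $a<b$.

### 3.1 Nodal Method

**Algorithm 3.1.** For $N=2,3,\dots$, take equally spaced nodes $a=x_1<\dots<x_N=b$. Let $(u_N,\lambda_N)$ solve (9) with $\Omega$ replaced by $\{x_1,\dots,x_N\}$.

### 3.2 Wiener-Hopf Equations Technique

Suppose that $A(u)=f$. Put $\Gamma=(G(x_i,x_j))$ and $q_i=(Gf-\psi)(x_i)$. With $\lambda_N=\sum\xi_i\delta_{x_i}$, the nodal problem becomes
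$$
\xi\ge0,\qquad s=\Gamma\xi+q\ge0,\qquad \xi s=0,\tag{10}
$$
where products of vectors are componentwise. Setting $z=\xi-s$ turns (10) into the Wiener-Hopf equation [16]
$$\Gamma z^++q+(z-z^+)=0.$$

**Lemma 3.2.** *For all $k,r$ and any distinct nodes in $(0,1)$, problem (10) has exactly one solution.*

**Proof.** By (7), every principal minor of $\Gamma$ is a product of pivots $G_Z(z,z)>0$. A complementarity problem whose matrix has positive principal minors is uniquely solvable for every $q$ [8]. $\square$

We solve (10) by a path-following iteration of the type studied in [17].

**Algorithm 3.2.** Fix $\alpha\in(0,1)$. Put
$$t=1+\frac{2\|q\|_\infty}{\min_i(\Gamma\mathbf 1)_i},\qquad \xi^0=t\mathbf 1,\qquad \pi=\xi^0(\Gamma\xi^0+q).$$
Given $\xi^l$, set $s^l=\Gamma\xi^l+q$ and solve
$$
s^l\eta+\xi^l(\Gamma\eta)=(1-\alpha)^{l+1}\pi-\xi^ls^l.\tag{11}
$$
Put $\xi^{l+1}=\xi^l+\eta$. The approximate solution is $v_l=Gf+\sum_i\xi_i^lG(\cdot,x_i)$.

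## 4 EXISTENCE AND UNIQUENESS THEOREMS

We need three lemmas. The first uses, in odd order, an exponential weight as in Kato's smoothing estimate [18]. Put
$$\mathcal B(u)=\sum_{j=r}^{n-1}|L_ju(0)|^2+\sum_{j=k}^{n-1}|L_ju(1)|^2.$$

**Lemma 4.1.** *If $|k-r|\le1$, there are a smooth $\omega>0$ on $[0,1]$ and constants $c,C>0$ such that*
$$
\int\omega u\,d(Tu)\ge c\|u\|_{H^m}^2-C\|u\|_\infty^2-C\mathcal B(u),\qquad u\in\mathcal W.\tag{12}
$$

**Proof.** The reflection $x\mapsto1-x$ preserves the form (2) and exchanges $k$ and $r$. We may thus assume $r=m$. Put $L_0^*v=v$ and $L_j^*v=\rho_{n-j}(L_{j-1}^*v)'$. After $m$ integrations by parts, the left side of (12) equals
$$I=\int_0^1 L_m^*(\omega u)\,(L_{n-1-m}u)'\,dx$$
plus the boundary terms $\pm[L_j^*(\omega u)L_{n-1-j}u]_0^1$, $j<m$. These terms are bounded by $C(\|u\|_{C^{m-1}}^2+\mathcal B(u))$.

If $n=2m$, take $\omega=1$. The leading term of the integrand is $\rho_1\cdots\rho_{n-1}(u^{(m)})^2$, so $I\ge c\|u\|_{H^m}^2-C\|u\|_{C^{m-1}}^2$.

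If $n=2m+1$, take $\omega=e^{-\tau x}$. Put $U=L_mu$ and $R=\rho_{m+1}\cdots\rho_{2m}/(\rho_1\cdots\rho_m)$. Then
$$
L_m^*(\omega u)=\omega RU+\ell,\qquad \ell=\omega(e_0-m\tau R\rho_m)L_{m-1}u+\text{lower-order terms},
$$
where the function $e_0$ does not depend on $\tau$. Another integration by parts gives
$$
I=\Big[\tfrac12\omega RU^2+\ell U\Big]_0^1+\int_0^1\omega\Big((m+\tfrac12)\tau R-\tfrac12R'-\frac{e_0}{\rho_m}\Big)U^2-\int_0^1\ell_1U,
$$
where $\ell_1$ has order at most $m-1$ in $u$. Fix $\tau$ so large that the coefficient of $U^2$ in the integral is positive. The boundary term at $1$ is at least $-C\ell(1)^2$, and $U(0)^2\le\mathcal B(u)$.

In both cases we obtain (12) with $\|u\|_{C^{m-1}}$ in place of $\|u\|_\infty$. The inequality $\|u\|_{C^{m-1}}\le\varepsilon\|u\|_{H^m}+C_\varepsilon\|u\|_\infty$ finishes the proof. $\square$

The lemma also applies to the formal adjoint $T^*v=(-1)^k(L_{n-1}^*v)'$.

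**Lemma 4.2.** *If $|k-r|\le1$, then $\sup_Z\|G_Z\|_\infty<\infty$, the supremum being over all finite $Z\subset(0,1)$.*

**Proof.** Let $\delta=1/N_0$ with $N_0>r$, and let $I_j=((j-\frac12)\delta,(j+\frac12)\delta)$ for $1\le j<N_0$.

Suppose first that $Z$ meets every $I_j$. For $u=G_Z^0(\cdot,y)$ we have $\mathcal B(u)=0$ and $\|u\|_\infty^2\le2\delta\|u'\|_{L^2}^2$. If $\delta$ is fixed small enough, (12) yields
$$\omega(y)u(y)\ge c\|u\|_\infty^2.$$
This bounds $G_Z^0$, and hence $G_Z$ by Lemma 2.3.

We continue by induction on the number of intervals $I_j$ that $Z$ misses. Let $z$ be the midpoint of a missed interval. Let $\chi\in C_c^\infty(I_j)$ be a fixed function with $\chi(z)=1$. By induction, $\|G_{Zz}\|_\infty\le C$. Integrating (7) against $T\chi(y)$ and using (8), we get
$$
\frac{G_Z(x,z)}{G_Z(z,z)}=\chi(x)-G_{Zz}(T\chi)(x).
$$
So this quotient is uniformly bounded. Since $\int T^*\chi(x)G_Z(x,y)\,dx=\chi(y)$, the same argument bounds $G_Z(z,y)/G_Z(z,z)$. As $G_Z(z,z)\le\|G\|_\infty$, formula (7) now bounds $G_Z$. The induction has fewer than $N_0$ steps. $\square$

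The next estimate replaces strong monotonicity.

**Lemma 4.3.** *Let $|k-r|\le1$ and $0\le\gamma<\Lambda$. Suppose that $w\in\mathcal D$ and*
$$Tw=pw+f-\mu,$$
*where $p\in L^\infty$, $p\le\gamma$, and $f,\mu$ are finite measures with $w\mu\ge0$. Then*
$$\|w\|_\infty\le C\|f\|,\tag{13}$$
*where $C$ depends only on $T$, (3) and $\gamma$.*

**Proof.** Adding $(\gamma-p)w$ to $\mu$, we may assume $p=\gamma$.

*Step 1: resolvent kernels.* Let $D_Z(t)=\det(I-tG_Z)$ be the Fredholm determinant. We claim that $D_Z\ge D_\emptyset>0$ on $[0,\Lambda)$. This is clear for $Z=\emptyset$; assume it for $Z$.

By (6), the kernel $|G_Z|$ has the same determinant as $G_Z$. By the Krein-Rutman theorem, its spectral radius is therefore at most $1/\Lambda$. Hence the series of iterated kernels
$$R_Z(x,y;t)=\sum_{l\ge0}t^lG_Z^{(l+1)}(x,y)$$
converges for $0\le t<\Lambda$. Each term is nonnegative after multiplication by $\sigma_Z(x)\sigma_Z(y)$. The determinant formula for the rank-one perturbation (7) gives
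$$D_{Zz}(t)=D_Z(t)\,\frac{R_Z(z,z;t)}{G_Z(z,z)}\ge D_Z(t),$$
which proves the claim.

Write $R_Z=R_Z(\cdot,\cdot;\gamma)$. Fredholm's formula for the resolvent, Hadamard's inequality and Lemma 4.2 give
$$
\|R_Z\|_\infty\le\frac1{D_\emptyset(\gamma)}\sum_{l\ge0}\frac{\gamma^l(l+1)^{(l+1)/2}}{l!}\|G_Z\|_\infty^{l+1}\le C.
$$
By (8), $v=R_Z(T-\gamma)v$ for every $v\in\mathcal D$ that vanishes on $Z$.

*Step 2: choice of nodes.* Let $x_0\in(0,1)$ with $w(x_0)\neq0$. By symmetry assume $w(x_0)>0$. Fix $\eta>0$. The Hahn decomposition and inner regularity give disjoint compact sets $K_\pm\subset(0,1)$ such that

- $x_0\in K_+$;
- $\pm\mu\ge0$ and $\pm w\ge0$ on $K_\pm$;
- $|\mu|$ has mass less than $\eta$ outside $K_+\cup K_-$.

Choose $\theta\in C_c^\infty(0,1)$ equal to $\pm1$ on $K_\pm$, and put $v=w+\varepsilon\theta$ with $\varepsilon>0$. Then $\pm v>0$ on $K_\pm$.

Only finitely many gaps of $K_+\cup K_-$ have one endpoint in each set. Choose one zero of $v$ in each such gap, and call the resulting set $Z$. Then $\pm R_Z(x_0,\cdot)\ge0$ on $K_\pm$. Consequently
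$$
v(x_0)=\int R_Z(x_0,\cdot)\,d\big(f-\mu+\varepsilon(T-\gamma)\theta\big)\le C\big(\|f\|+\eta+\varepsilon\|(T-\gamma)\theta\|\big).
$$
The constant does not depend on $Z$. Let $\varepsilon\to0$ and then $\eta\to0$. $\square$

Call $(\Omega,\psi)$ **compatible** if, at each $e\in\Omega\cap\{0,1\}$, the conditions (3) force $u(e)=0$ and $\psi(e)<0$. This is automatic when $\Omega\subset(0,1)$.

**Theorem 4.1.** *Assume (H), (4) and $|k-r|\le1$.*

*(i) Problem (5) has at most one solution. If $u_1,u_2$ solve it with the terms $A+f$ and $A$ respectively, then $\|u_1-u_2\|_\infty\le C\|f\|_{L^1}$, with $C$ independent of $\Omega$ and $M$.*

*(ii) If $(\Omega,\psi)$ is compatible, a solution exists.*

*(iii) Uniqueness can fail if $\gamma=\Lambda$ is allowed in (4).*

**Proof.** (i) Put $w=u_1-u_2$. By (9), $w\lambda_1\le0$ and $w\lambda_2\ge0$. Moreover $A(u_1)-A(u_2)=pw$ with $-\beta\le p\le\gamma$. Apply Lemma 4.3 with $\mu=\lambda_2-\lambda_1$.

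(ii) By compatibility, there is $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge\psi$ on $\Omega$. Fix a finite $X\subset\Omega\cap(0,1)$. For $\varepsilon>0$ and $0\le\theta\le1$, consider in $C[0,1]$ the equation
$$
w=\theta G\big(A(\varphi+w)-T\varphi+\lambda_\varepsilon\big),\qquad\lambda_\varepsilon=\frac1\varepsilon\sum_{x\in X}(\psi-\varphi-w)^+(x)\,\delta_x .
$$
Since $w\lambda_\varepsilon\le0$, Lemma 4.3 gives $\|w\|_\infty\le C\|A(\varphi)-T\varphi\|$. Schaefer's fixed point theorem yields a solution for $\theta=1$.

With $u=\varphi+w$, the function $G\lambda_\varepsilon=u-GA(u)$ is uniformly bounded. Hence
$$\int g\,d\lambda_\varepsilon\le C,\qquad g(y)=\int_0^1G(x,y)\,dx,$$
and $g$ is continuous and positive on $(0,1)$. Letting $\varepsilon\to0$ along a subsequence, we obtain a solution $(u_X,\lambda_X)$ of (9) on $X$. It satisfies the same bounds, which are independent of $X$.

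Since $G\ge0$, we have $u_X\ge-G(|A(\cdot,0)|+C)$. The right side is a fixed element of $\mathcal D$, so it exceeds $\psi$ near each point of $\Omega\cap\{0,1\}$. All the $\lambda_X$ are therefore carried by one compact subset of $(0,1)$. It follows that $\|\lambda_X\|$ and $\|u_X\|_{W^{n-1,\infty}}$ are bounded.

Let $X$ become dense in $\Omega\cap(0,1)$. Along a subsequence, $u_X$ converges in $C^{n-2}$ and $\lambda_X$ converges weakly$^*$. The three relations in (9) pass to the limit.

(iii) Take $A(u)=\Lambda u$ and $M=-1$. Every nonnegative multiple of the principal eigenfunction is a solution. $\square$

We next show that balance is necessary for every operator in the class.

**Theorem 4.2.** *Assume (H) and $|k-r|\ge2$. Let $\Omega$ contain an interval of positive length. There is $\psi\in C^\infty[0,1]$, negative at $0$ and $1$, such that (5) with $A=0$ and $M=\psi$ has two distinct solutions.*

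**Proof.** We use only the existence of $G$ and the number of conditions at each end. After a reflection we may assume $k\ge r+2$. Then $m\ge r+1$ and $n\ge4$.

*Step 1: a periodic model.* Consider, on $\mathbb R$,
$$(-1)^rY^{(n)}=-\tau\sum_{l\in\mathbb Z}Y(l)\delta_l .$$
For $t\ne0$, the spline $Y_t(x)=\sum_lt^l\mathcal N(x+l)$ satisfies $Y_t(x-1)=tY_t(x)$ and $Y_t(0)=\Pi(t)$. Its derivative of order $n-1$ jumps by $(1-t)^n$ at $0$. Thus it is a solution when
$$\Pi(t)+(-1)^r\tau^{-1}(1-t)^n=0.$$
By Lemma 2.4, for large $\tau$ this equation has $n-1$ real roots near the zeros of $\Pi$, and one real root of large modulus. Fix such a $\tau$. The roots $t_1,\dots,t_n$ are nonzero and have distinct moduli, at least $m$ of them lie in $(-1,1)$, and $\Pi(t_i)\ne0$.

Let $S$ map the Cauchy data of the model at $0-$ to those at $(-1)-$. Its eigenvalues are the $t_i$, and each eigenvector has a nonzero first component.

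*Step 2: a solution with accumulating impulses.* Let $x_*\in(0,1)$ be interior to $\Omega$. For $j\ge j_0$, with $j_0$ large, put $x_j=x_*+1/j\in\Omega\cap(0,1)$ and $h_j=x_j-x_{j+1}$. Put $c_0=1$ and $c_i=(\rho_1\cdots\rho_i)(x_*)$. The equation
$$
Tw=\mu:=-\tau c_{n-1}\sum_{j\ge j_0}h_j^{1-n}w(x_j)\,\delta_{x_j}\tag{14}
$$
has an $n$-dimensional space of solutions on $(x_*,1]$. The scaled vectors
$$V_j=\big(h_j^iL_iw(x_j-)/c_i\big)_{0\le i<n}$$
satisfy $V_{j+1}=S_jV_j$ with $S_j$ invertible. Since $h_{j+1}/h_j\to1$ and the $\rho_i$ are continuous, $S_j\to S$.

Put $y_j=w(x_j)$. The matrices of the maps $V_j\mapsto(y_j,\dots,y_{j+n-1})$ converge. In an eigenbasis of $S$, their limit is a Vandermonde matrix times an invertible diagonal matrix. Hence, for large $j$, these maps have uniformly bounded inverses, and (14) is equivalent to a recurrence for $y_j$ satisfying Lemma 2.5.

We obtain an $m$-dimensional space of solutions, each nonzero member of which has
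$$y_{j+1}/y_j\to t\qquad\text{for some }t\text{ with }0<|t|<1.$$
Since $m>r$, this space contains $w\ne0$ with $F\mathbf w(1)=0$.

For large $j$ we have $|V_j|\le C|y_j|$. The $y_j$ decay geometrically, whereas $h_j\sim j^{-2}$. Thus $\mathbf w(x)\to0$ as $x\downarrow x_*$, and $\mu$ is finite. Extended by zero to $[0,x_*]$, the function $w$ belongs to $\mathcal D$ and satisfies $Tw=\mu$.

*Step 3: a smooth obstacle.* Put $u_\pm=G\mu^\pm$, so that $u_+-u_-=w$. By (14), $\mu^+$ is carried by nodes where $u_+<u_-$, and $\mu^-$ by nodes where $u_-<u_+$. It suffices to find a smooth $\psi\le\min(u_+,u_-)$, with equality at every node where $y_j\ne0$.

On $[0,x_*]$, both $u_\pm$ coincide with one function $u_0\in C^\infty[0,1]$ satisfying $Tu_0=0$. For large $j$, variation of constants gives
$$
\|u_\pm-u_0\|_{C^2[x_*,x_{j-1}]}\le C\sum_{l\ge j}|\mu(\{x_l\})|\le\eta_j:=C'j^{2n}|y_j| .
$$
Let $U=\min(u_+,u_-)-u_0$, which is $C^2$ near $x_j$, and define
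$$
P_j(x)=U(x_j)+U'(x_j)(x-x_j)-\Big(\eta_j+\frac{\eta_j^2}{|y_j|}\Big)(x-x_j)^2 .
$$
We claim that $P_j\le U$ on $[x_{j+1},x_{j-1}]$. Of the two functions $u_\pm-u_0$, the one that is smaller at $x_j$ dominates $P_j$ by Taylor's formula. The other exceeds $P_j$ by at least
$$|y_j|-2\eta_j|x-x_j|+\frac{\eta_j^2}{|y_j|}(x-x_j)^2\ge0 .$$

Take a smooth nonnegative partition of unity $\{\chi_j\}$ on a right neighbourhood of $x_*$, with $\chi_j$ supported in $(x_{j+1},x_{j-1})$ and each derivative bounded by a power of $j$. Put $\psi=u_0+\sum\chi_jP_j$ there, and $\psi=u_0$ at and to the left of $x_*$. The coefficients of $P_j$ decay geometrically, so $\psi$ is $C^\infty$ across $x_*$. It has the required properties near $x_*$.

Only finitely many nodes remain. At each of them with $y_j\ne0$, the function $\min(u_+,u_-)$ is locally $C^2$ and is touched from below by a parabola. Glue these parabolas to $\psi$ by a partition of unity, using a sufficiently negative constant elsewhere and near $0$ and $1$. Both $u_+$ and $u_-$ then solve (9). $\square$

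**Corollary 4.1.** *Let $\Omega=[a,b]\subset(0,1)$, $a<b$, and $A=0$. Consider the operator $\epsilon u^{(n)}$, $\epsilon=\pm1$, with conditions $u^{(i)}(0)=0$ for $i\notin B$ and $u^{(j)}(1)=0$ for $j\in J$, where $1\le|B|=|J|=r<n$. Hypothesis (H) is not assumed. The obstacle problem is uniquely solvable for every smooth obstacle if and only if*
$$J\le B,\qquad\epsilon=(-1)^r,\qquad|n-2r|\le1 .$$

**Proof.** If $J\not\le B$, the homogeneous problem has nonzero solutions by Lemma 2.1. Their small multiples solve the problem with $\psi=-1$.

If $J\le B$ and $\epsilon=-(-1)^r$, fix $y\in\Omega$. The function $-G(\cdot,y)\le0$ is convex for $n=2$ and is $C^{1,1}$ for $n\ge3$. Some parabola $\psi$ lies below it and touches it at $y$. Then $0$ and $-G(\cdot,y)$ are both solutions.

Theorems 4.1 and 4.2 cover the remaining cases. $\square$

In (1) the value $u(1)$ is not prescribed, so existence needs a separate argument.

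**Corollary 4.2.** *Let $f\in L^1$, let $M$ be as in Section 2 with $\Omega=[0,1]$, and interpret (1) as in (5). Then (1) has at most one solution. It has exactly one if $\psi(0)<0$, $\psi$ is $C^1$ near $1$, and $\psi'(1)<0$. The condition at $1$ cannot be omitted.*

**Proof.** Theorem 4.1 gives uniqueness, and also a solution $u=Gf+G\lambda$ with constraint set $[0,b]$, for any $b<1$. The function $(G\lambda)'$ is concave and vanishes at both ends, so it is nonnegative. Since $(Gf)'(1)=0$, we have $u'\ge(Gf)'>\psi'$ on $[b,1]$ when $b$ is close to $1$. Hence $u\ge\psi$ on $[0,1]$.

For $f=0$ and $M=3x-2$ there is no solution. A solution would be nonzero, so it would have a contact point $x_0\in(0,1)$, where $u'(x_0)=3$. Concavity of $u'$ would then give $u(x_0)\ge3x_0/2>3x_0-2$. $\square$

**Remark 4.1.** For (1) alone, uniqueness also follows from the identity $\int(1-x)u\,d(Tu)=\frac32\int(u')^2$. In general no such weight exists. Take $k=r=2$, $\rho_1=\rho_2=1$, $\rho_3=e^{-x}$, and
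$$L_2u(0)=L_2u(1)=0,\qquad L_3u(0)=-\varepsilon u(0),\qquad L_3u(1)=\varepsilon u(1).$$
These conditions satisfy (H) for $\varepsilon>0$. With $\zeta(y)=(e^y-1)/(e-1)$, testing the equation against $1$ and $\zeta$ shows that
$$\varepsilon G(x,y)\to(1-x)(1-\zeta(y))+x\zeta(y)\qquad(\varepsilon\to0).$$
Choose four interior points whose cross ratio is changed by $\zeta$, and let $\Gamma_0$ be the limiting matrix at these points.

Suppose that positive weights made $T$ monotone along a sequence $\varepsilon\to0$. The $2\times2$ principal minors of the symmetric parts would bound the ratios of the weights at the four points. In the limit, $D\Gamma_0$ would be monotone for some positive diagonal $D$. A monotone matrix has the same range as its transpose, so $D\operatorname{span}(1,x)=\operatorname{span}(1,\zeta)$ at these points. The two cross ratios would then agree, a contradiction.

## 5 CONVERGENCE THEOREMS

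Throughout this section, assume (H), (4), $|k-r|\le1$ and $\Omega=[a,b]\subset(0,1)$. Both convergence proofs rest on a quadratic version of Lemma 4.3.

**Lemma 5.1.** *There is $\kappa\ge1$ with the following property. If $w\in\mathcal D$ and $Tw=pw+\mu$, where $-\beta\le p\le\gamma$ and $\mu$ is carried by $[a,b]$, then*
$$\|w\|_{H^m}^2+\|w\mu\|\le\kappa\,\|(w\mu)^+\|.\tag{15}$$

**Proof.** Fix $x_0\in(0,1)$ and $\varepsilon>0$, and put $V=|\mu|/(|w|+\varepsilon)$. By Lemma 4.3 and the Fredholm alternative, the operator $v\mapsto v-G((p-V)v)$ is invertible on $C[0,1]$. Let $\varrho$ be the measure that its adjoint maps to $\delta_{x_0}$, and put $\phi(y)=\int G(x,y)\,d\varrho(x)$. Then
$$v(x_0)=\int\phi\,d\big((T-p+V)v\big),\qquad v\in\mathcal D.$$
Choosing $v$ with $(T-p+V)v=\delta_y$ and applying (13), we get $\|\phi\|_\infty\le C$. Choosing $v\in C_c^\infty(0,1)$, we get
$$T^*\phi=\delta_{x_0}+p\phi-\phi V .$$
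In particular $\phi\in\mathcal W$. On $(0,a)$ and $(b,1)$ the measure $T^*\phi$ has bounded mass. As $\phi$ is bounded, its derivatives of order less than $n$ are bounded there. Lemma 4.1 for $T^*$ therefore gives $\int\phi^2\,dV\le C$.

Put $h=(w\,d\mu/d|\mu|)^+$. Then $0\le h\le|w|$ and $|\mu+wV|=(2h+\varepsilon)V$. By the Cauchy-Schwarz inequality,
$$
w(x_0)^2=\Big(\int\phi\,d(\mu+wV)\Big)^2\le C\int(2h+\varepsilon)^2\,dV\le2C\int(2h+\varepsilon)\,d|\mu| .
$$
Letting $\varepsilon\to0$ gives $\|w\|_\infty^2\le C\|(w\mu)^+\|$.

Finally, $Tw=pw$ outside $[a,b]$, so $\mathcal B(w)\le C\|w\|_\infty^2$. By (12),
$$c\|w\|_{H^m}^2+\int\omega\,d(w\mu)^-\le\int\omega\,d(w\mu)^++C\|w\|_\infty^2,$$
and (15) follows. $\square$

**Theorem 5.1.** *The functions $u_N$ of Algorithm 3.1 are uniquely defined and converge in $C^{n-2}[0,1]$ to the solution $u$ of (5). If $n\ge3$ and $\psi\in C^2[a,b]$, then*
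$$\|u-u_N\|_{H^m}\le C/N.$$

**Proof.** The $u_N$ are uniquely defined by Theorem 4.1. Its proof shows that they are bounded in $W^{n-1,\infty}$ and that every cluster point solves (9). Uniqueness gives convergence of the whole sequence.

If $n\ge3$ and $\psi\in C^2$, then $u_N-\psi$ has uniformly bounded second derivative and is nonnegative at the nodes. So $\psi-u_N\le CN^{-2}$ on $[a,b]$. For $w=u-u_N$ and $\mu=\lambda-\lambda_N$, complementarity gives
$$w\mu\le w\lambda=(\psi-u_N)\lambda\le CN^{-2}\lambda.$$
Apply (15). $\square$

**Theorem 5.2.** *Let $A(u)=f$. There are $\alpha_0,C>0$, independent of $N$, such that Algorithm 3.2 with $\alpha=\alpha_0/\sqrt N$ is well defined and*
$$\|v_l-u_N\|_{H^m}\le CN(1-\alpha)^{l/2}.$$
*If also $n\ge3$ and $\psi\in C^2[a,b]$, then $O(\sqrt N\log N)$ iterations give $\|v_l-u\|_{H^m}\le C/N$.*

**Proof.** Applying (15) with $p=0$ and $\mu=\sum\eta_i\delta_{x_i}$, we find
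$$\sum_i|\eta_i(\Gamma\eta)_i|\le\kappa\sum_i\big(\eta_i(\Gamma\eta)_i\big)^+,\qquad\eta\in\mathbb R^N.\tag{16}$$
This is the $P_*$ condition of [17], with a constant independent of the mesh. The rest is the standard short-step argument.

Since $G\ge0$ is continuous and positive on the diagonal of $[a,b]^2$, each $(\Gamma\mathbf 1)_i$ lies between two fixed positive multiples of $N$. The same is then true of each $\pi_i$. Let $D$ be a bound for $\max\pi_i/\min\pi_i$ that is independent of $N$. Put $\alpha_0=1/(8\kappa D)$ and $\tau_l=(1-\alpha)^l\min\pi_i$. We show by induction that
$$\xi^l,s^l>0,\qquad\|\xi^ls^l-(1-\alpha)^l\pi\|_2\le\frac{\tau_l}{8\kappa}.$$

This holds for $l=0$. Assume it for $l$. System (11) is nonsingular because $\Gamma$ has positive principal minors. Its right side $d$ satisfies $\|d\|_2\le\tau_l/(4\kappa)$, and $\xi_i^ls_i^l\ge\frac78\tau_l$. From (11),
$$\eta_i(\Gamma\eta)_i\le\frac{d_i^2}{4\xi_i^ls_i^l}.$$
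Hence, by (16),
$$\|\xi^{l+1}s^{l+1}-(1-\alpha)^{l+1}\pi\|_2=\|\eta\,(\Gamma\eta)\|_2\le\frac{\tau_l}{56\kappa}\le\frac{\tau_{l+1}}{8\kappa}.$$
Along the segment from $\xi^l$ to $\xi^{l+1}$, every product $\xi_is_i$ is at least $\frac78\tau_l-\frac1{56}\tau_l>0$. So positivity is preserved, and the induction is complete.

If $(\xi,s)$ solves (10), then $(\xi_i^l-\xi_i)(s_i^l-s_i)\le\xi_i^ls_i^l$. A final application of (15) gives
$$\|v_l-u_N\|_{H^m}^2\le\kappa\sum_i\xi_i^ls_i^l\le CN^2(1-\alpha)^l .$$
The last assertion follows from Theorem 5.1. $\square$

## References

[1] E. Al-Shemas, Iterative Methods for Solving General Nonlinear Quasi-Variational Inequalities, published online 1 January 2014.

[2] J. L. Lions and G. Stampacchia, Variational Inequalities, Comm. Pure Appl. Math., **20**, 493-519 (1967).

[3] M. A. Noor, Some Developments in General Variational Inequalities, Appl. Math. Comput., **152**, 199-277 (2004).

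[4] M. A. Noor, E. Al-Said and K. I. Noor, Finite Difference Method for Solving a System of Third-Order Boundary Value Problems, J. Appl. Math., **2012**, Article 351764 (2012).

[5] F. R. Gantmacher and M. G. Krein, Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised edition, AMS Chelsea, Providence, (2002).

[6] S. Karlin, Total Positivity, Interpolation by Splines, and Green's Functions of Differential Operators, J. Approx. Theory, **4**, 91-112 (1971).

[7] U. Elias, Oscillation Theory of Two-Term Differential Equations, Kluwer, Dordrecht, (1997).

[8] H. Samelson, R. M. Thrall and O. Wesler, A Partition Theorem for Euclidean n-Space, Proc. Amer. Math. Soc., **9**, 805-807 (1958).

[9] P. N. Choudhury, Characterizing Total Positivity: Single Vector Tests via Linear Complementarity, Sign Non-Reversal, and Variation Diminution, arXiv:2103.05624 (2021).

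[10] M. Golomb and J. Jerome, Linear Ordinary Differential Equations with Boundary Conditions on Arbitrary Point Sets, Trans. Amer. Math. Soc., **153**, 235-264 (1971).

[11] C. de Boor, Odd-Degree Spline Interpolation at a Biinfinite Knot Sequence, MRC Technical Summary Report 1666, Madison, (1976).

[12] M. Schatzman, A Class of Nonlinear Differential Equations of Second Order in Time, Nonlinear Anal., **2**, 355-373 (1978).

[13] D. E. Stewart, Nonuniqueness and Fractional Index Convolution Complementarity Problems, Electron. J. Differential Equations, **2014**, No. 226, 1-9 (2014).

[14] I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, Philadelphia, (1973).

[15] S. Elaydi, An Introduction to Difference Equations, third edition, Springer, New York, (2005).

[16] P. Shi, Equivalence of Variational Inequalities with Wiener-Hopf Equations, Proc. Amer. Math. Soc., **111**, 339-346 (1991).

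[17] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, Berlin, (1991).

[18] T. Kato, On the Cauchy Problem for the (Generalized) Korteweg-de Vries Equation, Adv. Math. Suppl. Stud., **8**, 93-128 (1983).
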